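# Efficiently Learning the Agreement of $k$ Monotone DNF Formulas: The Query Exponent Is $k-1$, Assuming Local Pseudorandom Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

A consistently ignorant teacher labels an example "+" or "−" when a set of concepts agree on it, and "?" when they disagree. Frazier, Goldman, Mishra and Pitt showed that the agreement of a constant number $k$ of monotone DNF formulas is learnable in polynomial time with membership queries. Their method multiplies the formulas out, and uses about $s^k$ examples and queries when each formula has $s$ terms. We determine how far this exponent can be lowered, ignoring factors polynomial in the number of variables. For every constant $k\ge2$ we give a polynomial-time algorithm with exponent $k-1$. Assuming local pseudorandom generators with polynomial stretch, we prove that every polynomial-time learner needs $\Omega(s^{k-1})$ examples and queries, whatever hypotheses it uses. Under the same assumption, the intersection of the $k$ formulas needs $\Omega(s^k)$. The agreement is then strictly cheaper to learn than the intersection, although it determines the intersection. With unlimited computation, both have exponent one.

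## 1 Introduction

A learner that questions a teacher spends two resources: its own computation and the teacher's answers. A few answers may determine the target concept, while an efficient learner needs many more before it can predict anything. We study this difference for teachers whose knowledge is incomplete.

In the model of Frazier, Goldman, Mishra and Pitt [FGMP96], such a teacher is described by concepts $f_1,\dots,f_k$ from a known class. An example is positive if all of them accept it, negative if all reject it, and labeled "?" otherwise. This ternary function is their *agreement*. It can be learned by separately learning the union and the intersection of the concepts. For monotone DNF formulas with $s$ terms each, the union has at most $ks$ terms and the intersection has at most $s^k$. This gives a polynomial-time algorithm for constant $k$ [FGMP96, Corollary 13]. The case of unrestricted $k$ was left open.

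On $n$ variables, the target has a description of about $kns$ bits. So $O(kns)$ random examples suffice for constant accuracy if computation is free, and multiplying out looks very wasteful. We show, under a standard cryptographic assumption, that a polynomial-time learner can save one factor of $s$ and no more.

Section 2 reviews the background, and Section 3 defines the cost of a learner and states the main theorem.

In Section 4 we give an algorithm that needs no assumption. It uses the border between "−" and "?" to take positive examples apart into terms. It cannot tell which formula a term came from, but a semidefinite program predicts well enough which combinations of terms are positive. For $k\ge4$ and $s\ge n^{14}$ it makes $O(ns^{k-1})$ queries in expectation, compared with $O(ns^k)$ for multiplying out. The saving is in queries, and we claim none in running time.

In Section 5 we prove the lower bounds, assuming local pseudorandom generators with polynomial stretch. We construct $k$ monotone formulas with $O(m)$ terms each whose intersection takes pseudorandom values on $m^k$ known points. Its value everywhere else is known in advance, so a membership query reveals at most one pseudorandom bit. The number of variables is an arbitrarily small power of $m$.

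Frazier et al. observed that one border of a ternary concept can help in learning the other. Under our assumption, the two results together prove that it does so for monotone DNF, and measure the gain. Section 6 summarizes the results and lists open questions.

## 2 Background and Related Work

**Boolean formulas:** We identify a point of $\{0,1\}^n$ with its set of true variables, and a monotone term with its set of variables. A point satisfies a term exactly when it contains it. A *monotone DNF formula* is a disjunction of monotone terms. The constants 0 and 1 are allowed. A *minimal point* of a monotone function is a satisfying point with no satisfying proper subset. Every minimal point of a monotone DNF formula is one of its terms. We write $[m]=\{1,\dots,m\}$.

**Standard learning models:** A *PAC-memb* learner [Val84] receives labeled examples from an unknown distribution and may ask for the label of any point. With probability at least $1-\delta$, it must output a hypothesis of error at most $\epsilon$. The hypothesis may be any program that runs in polynomial time. For a ternary target, all three labels must be predicted.

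An *exact* learner replaces random examples by equivalence queries, each of which returns a labeled counterexample if the hypothesis is wrong. Angluin [Ang88] learns a monotone DNF formula with $t$ terms in polynomial time, using at most $t+1$ equivalence queries and $nt$ membership queries. She also shows how to simulate equivalence queries by random examples.

**Related work on hardness of learning:** Daniely and Vardi [DV21] proved that DNF formulas with $\omega(1)$ terms are hard to learn from random examples, assuming local pseudorandom generators. For a specific generator, they also obtained a time bound $n^{\Omega(k)}$ for intersections of $k$ halfspaces. We use their way of expressing a generator's output by a DNF formula with constantly many terms. Such a formula is by itself easy to learn with membership queries [BR92]. Vardi [Var26] recently proved hardness for juntas, decision trees and DNF from subexponential LWE, again from random examples.

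Angluin and Kharitonov [AK95] showed that membership queries do not help in learning general DNF, if one-way functions exist. We borrow their principle that the target should check its input and answer malformed queries trivially. Replacing negated variables by new variables and adding such a check turns a CNF formula into an intersection of polynomially many monotone DNF formulas. Hardness for unrestricted $k$ can therefore be derived from [AK95, DV21]. That derivation gives no bound for constant $k$. We know of no earlier lower bound superlinear in $s$ for constant $k$ that allows membership queries and arbitrary hypotheses.

Gaps between the information needed by efficient and inefficient learners were studied by Decatur, Goldreich and Ron [DGR99] and by Servedio [Ser00]. Daniely, Linial and Shalev-Shwartz [DLS13] gave such a gap for halfspaces over sparse vectors.

**Related work on pseudorandomness:** Candidate local generators come from the work of Goldreich [Gol00]; see also [AL16]. Local generators with polynomial stretch are assumed, for example, in [IKOS08, JLS21]. We apply such a generator along each axis of an array. This is a variant of the constructions of Goldreich, Goldwasser and Micali [GGM86] and Naor and Reingold [NR99], and its security proof is the usual hybrid argument. Our contribution is its representation by exactly $k$ monotone formulas.

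**Related work on matrix prediction:** Hazan, Kale and Shalev-Shwartz [HKS12] used semidefinite programming to predict matrix entries online. Christiano [Chr14] sharpened their bounds with the log-determinant regularizer. He also noted that a tuple can be handled by splitting it into two halves. Lemma 4 below is his method, proved in the form we need.

## 3 The Cost of Learning an Agreement

Let $\mathcal C$ be the class of monotone DNF formulas. For $f_1,\dots,f_k\in\mathcal C$, put
$$I=f_1\wedge\dots\wedge f_k,\qquad U=f_1\vee\dots\vee f_k .$$
The agreement is "+" where $I=1$, "−" where $U=0$, and "?" elsewhere. One membership query to the agreement reveals both $I$ and $U$ at the queried point.

Following [FGMP96], we write $\mathcal C^k_\cap$ and $\mathcal C^k_?$ for the intersections and agreements of $k$ formulas, and $\mathcal C_?$ for agreements of any number of them. The learner is given $n$ and a bound $s$ on the number of terms in each formula. Unless stated otherwise, $k$ is constant, and implied constants may depend on it.

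**Definition 1** The *cost* of a PAC-memb learner, as a function of $n$ and $s$, is the largest total number of random examples and membership queries it uses when $\epsilon=\delta=1/10$. The *exponent* of a class is the infimum of those $\alpha$ for which some polynomial-time PAC-memb learner has cost at most $s^\alpha\,\mathrm{poly}(n)$.

There are $2^{O(kns)}$ targets, so any target consistent with $O(kns)$ random examples is a good hypothesis [BEHW87]. If $\mathrm P=\mathrm{NP}$, such a target can be found efficiently. A lower bound above one on the exponent therefore needs a complexity assumption.

**Assumption 1** There are constants $\tau>0$ and $d_0$, and functions $G_\ell:\{0,1\}^\ell\to\{0,1\}^{\lceil \ell^{1+\tau}\rceil}$, with two properties.

1. Each output bit depends on at most $d_0$ input bits.
2. Every family of polynomial-size circuits has advantage $\ell^{-\omega(1)}$ in distinguishing the output on a uniform seed from a uniform string.

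The version in [DV21] concerns random local functions and constant advantage. Ours allows any local generator, but asks for negligible advantage against circuits.

**Theorem 1** *Under Assumption 1, for every constant $k\ge2$, the exponent of $\mathcal C^k_?$ is $k-1$ and the exponent of $\mathcal C^k_\cap$ is $k$. The upper bounds hold without the assumption.*

## 4 Positive Results for Learning Agreements

We work in the exact model and then convert to the PAC-memb model.

**Theorem 2** *For every constant $k\ge2$, a randomized polynomial-time algorithm exactly learns $\mathcal C^k_?$. In expectation it makes $O(Q)$ equivalence queries and $O(nQ)$ membership queries, where*
$$Q=s^{k-1}+n^{3k-1}s^{\lceil k/2\rceil}.$$

The algorithm treats two kinds of minimal points of $I$ differently. Those that are unions of only $k-1$ terms are few enough to memorize. Each of the others can be decomposed, up to a list of $n^k$ possibilities, into $k$ minimal points of $U$. The algorithm cannot tell the two kinds apart, so its method of prediction must tolerate misleading lists. We prove a lemma for each of these two steps before giving the algorithm.

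### 4.1 Taking a Positive Example Apart

Let $F\in\{I,U\}$ and $F(y)=1$. The procedure $\mathrm{Min}_F(y)$ considers the variables of $y$ in a fixed order, and deletes each one whose deletion keeps $F$ true. It returns a minimal point of $F$ contained in $y$, using at most $n$ membership queries.

Put $N=ks$. Then $U$ has at most $N$ minimal points. Call a minimal point of $I$ *short* if it is a union of $k-1$ terms of the formulas, with repetitions allowed. There are at most $N^{k-1}$ short points. Call a tuple $(v_1,\dots,v_k)$ of points *good* if $f_j(v_j)=1$ for every $j$. A point that contains all members of a good tuple satisfies $I$.

For a minimal point $x$ of $I$, define a set $L(x)$ of tuples as follows. For each sequence $i_1,\dots,i_k$ of variables of $x$, let
$$x_j=x\setminus\{i_l:l\ne j\}\qquad(j\in[k]).$$
If all the $x_j$ satisfy $U$, put $(\mathrm{Min}_U(x_1),\dots,\mathrm{Min}_U(x_k))$ into $L(x)$.

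**Lemma 3** *The set $L(x)$ has at most $n^k$ tuples, each consisting of minimal points of $U$ contained in $x$. It can be computed with $(n+1)n^{k-1}$ membership queries. If $x$ is not short, then $L(x)$ contains a good tuple.*

**Proof:** At most $n^{k-1}$ different sets occur as some $x_j$, and each needs at most $n+1$ queries. This gives the first two claims.

Choose a term $t_j\subseteq x$ of each $f_j$. Their union satisfies $I$, so it equals $x$. If $x$ is not short, each $t_j$ has a variable $i_j$ that lies in none of the other chosen terms. The point $x\setminus\{i_l\}$ satisfies every $f_j$ with $j\ne l$. By minimality it falsifies $I$, so it falsifies $f_l$.

For this sequence of variables, $x_j$ contains $t_j$ and hence satisfies $U$. By monotonicity, every subset of $x_j$ falsifies all $f_l$ with $l\ne j$. Thus $\mathrm{Min}_U(x_j)$ must satisfy $f_j$. □

### 4.2 Predicting a Rectangle

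Consider matrices with row set $R$ and column set $R'$, and let $D=|R|+|R'|$. A *rectangle* is the 0/1 indicator matrix of a product of a subset of $R$ and a subset of $R'$. We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product and $\|\cdot\|_\infty$ for the largest absolute value of an entry.

In round $t$ of the following game, a player announces a real matrix $W_t$. It then receives a rational matrix $M_t$ whose entries have absolute values summing to at most 1.

**Lemma 4** (after [Chr14]) *For each rational $\beta\in(0,1)$ there is a deterministic player such that, for every sequence $M_1,\dots,M_T$ and every rectangle $W^*$,*
$$\sum_{t=1}^T\langle M_t,W^*-W_t\rangle\le D/\beta+3\beta T .$$
*Each round takes time polynomial in $D$, $1/\beta$ and the length of the input so far.*

**Proof:** Let $\mathcal K$ be the set of positive semidefinite matrices, indexed by the disjoint union of $R$ and $R'$, with diagonal entries at most 1. For $X\in\mathcal K$, let $\langle M_t,X\rangle$ refer to the $R\times R'$ block of $X$. Every rectangle is this block of $vv^{\mathsf T}\in\mathcal K$ for some 0/1 vector $v$.

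Let $\Phi(X)=\ln\det(\mathrm{Id}+X)$. On $\mathcal K$ we have $0\le\Phi(X)\le\operatorname{tr}X\le D$. With $Z=\mathrm{Id}+X$, the second derivative of $\Phi$ in a symmetric direction $\Delta$ is $-\|Z^{-1/2}\Delta Z^{-1/2}\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. Also,
$$|\Delta_{ij}|\le\sqrt{Z_{ii}Z_{jj}}\;\|Z^{-1/2}\Delta Z^{-1/2}\|_F\le2\|Z^{-1/2}\Delta Z^{-1/2}\|_F .$$
So the second derivative is at most $-\|\Delta\|_\infty^2/4$.

Let $X_t$ maximize $F_t(X)=\Phi(X)/\beta+\sum_{i<t}\langle M_i,X\rangle$ over $\mathcal K$. The bound on the second derivative gives
$$F_t(X)\le F_t(X_t)-\frac{\|X-X_t\|_\infty^2}{8\beta}\qquad(X\in\mathcal K).\tag{1}$$
Writing $r=\|X_{t+1}-X_t\|_\infty$, we obtain
$$F_{t+1}(X_{t+1})\le F_t(X_t)-\frac{r^2}{8\beta}+\langle M_t,X_t\rangle+r\le F_t(X_t)+\langle M_t,X_t\rangle+2\beta .$$
Summing over $t$ and using $0\le\Phi\le D$,
$$\sum_t\langle M_t,W^*\rangle\le F_{T+1}(X_{T+1})\le D/\beta+\sum_t\langle M_t,X_t\rangle+2\beta T .$$

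The ellipsoid method [GLS88] finds, in polynomial time, a point of $\mathcal K$ at which the concave function $F_t$ is within $\beta/8$ of its maximum. By (1), that point is within $\beta$ of $X_t$ in every entry. The player announces its $R\times R'$ block, which adds at most $\beta T$ to the bound. □

### 4.3 The Algorithm

The algorithm keeps a set $\mathcal M$ of minimal points of $I$, and a list $\mathcal V$ of distinct minimal points of $U$. A point keeps its position in $\mathcal V$ once it is listed. A $k$-tuple of listed points is thus an element of $[N]^k$. We regard it as an entry of a matrix with
$$R=[N]^{\lfloor k/2\rfloor},\qquad R'=[N]^{\lceil k/2\rceil},\qquad D\le2N^{\lceil k/2\rceil}.$$
Put $\theta=1/(2n^k)$ and $\rho=n^{1-k}$. Run the player of Lemma 4 with $\beta=\theta/6$, and let $W$ be its current matrix.

The hypothesis $h$ labels a point $y$ as follows.

- The label is "+" if $y$ contains a point of $\mathcal M$, or contains all members of a tuple $e$ of listed points with $W[e]>\theta$.
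- Otherwise, the label is "?" if $y$ contains a listed point.
- Otherwise, the label is "−".

> **LearnMonotoneAgreement**
>
> Start with $\mathcal M$ and $\mathcal V$ empty. While the equivalence query on $h$ returns a counterexample $y$, do one of the following.
>
> 1. If $h(y)$ is "+", choose a tuple $e$ of listed points contained in $y$ with $W[e]>\theta$. Give the player the matrix that is $-1$ at $e$ and 0 elsewhere.
> 2. If the true label is "+", add $x=\mathrm{Min}_I(y)$ to $\mathcal M$. Toss a coin with heads probability $\rho$. On heads, compute $L(x)$, and then:
>    - (a) if an unlisted point occurs in $L(x)$, append it to $\mathcal V$;
>    - (b) otherwise, give the player the matrix that is $n^{-k}$ on $L(x)$ and 0 elsewhere.
> 3. In the remaining case, append $\mathrm{Min}_U(y)$ to $\mathcal V$.

*Figure 1: Learning the agreement of $k$ monotone DNF formulas.*

**Proof of Theorem 2:** We first check that the steps are well defined and make progress. In Step 1 we have $I(y)=0$, so $y$ contains no point of $\mathcal M$, and the tuple $e$ exists. In Step 2 the label $h(y)$ is not "+", so $x$ is new to $\mathcal M$. In Step 3 neither label is "+". Listed points satisfy $U$, so $h(y)$ must be "−" and the true label must be "?". The appended point is therefore new. Steps 2(a) and 3 together occur at most $N$ times, and Step 2 occurs at most $s^k$ times.

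Fix any finite initial part of a run. Let $T$ be the number of rounds given to the player, and let $H_0$ be the number of heads tossed on short points. Let $W^*[e]=1$ if, for every $j$, position $e_j$ of $\mathcal V$ has been filled by the end of this part with a point satisfying $f_j$. Let $W^*[e]=0$ otherwise. This is a rectangle, and on tuples of listed points it indicates the good ones.

In Step 1 the tuple $e$ is not good, since $I(y)=0$. Hence
$$\langle M_t,W^*-W_t\rangle=W_t[e]>\theta .$$

In Step 2(b), every tuple of $L(x)$ consists of listed points contained in $y$. Since $h(y)$ is not "+", each such tuple has $W_t[e]\le\theta$. Thus $\langle M_t,W_t\rangle\le\theta$. If $x$ is not short, Lemma 3 gives $\langle M_t,W^*\rangle\ge n^{-k}=2\theta$, and the round contributes at least $\theta$. If $x$ is short, the round contributes at least $-\theta$.

Lemma 4 now gives $(T-2H_0)\theta\le6D/\theta+\theta T/2$, that is,
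$$T\le4H_0+48Dn^{2k}.\tag{2}$$
Since $H_0\le N^{k-1}$, every run ends after polynomially many steps, and it ends with a correct hypothesis. Each step takes polynomial time.

Now let $T$ and $H_0$ refer to the whole run. Let $J$ be the number of executions of Step 2, and $H$ the total number of heads. Each coin is tossed after its point $x$ has been determined, and the number of tosses is bounded. Therefore
$$\mathbf E H=\rho\,\mathbf E J,\qquad \mathbf E H_0\le\rho N^{k-1}.$$
Every head leads to Step 2(a) or 2(b), so $H\le T+N$. With (2), this gives
$$\mathbf E J\le4N^{k-1}+n^{k-1}\bigl(48Dn^{2k}+N\bigr)=O(Q).$$

The number of equivalence queries is at most $T+J+N+1$, which has expectation $O(Q)$. The number of membership queries is at most $n(J+N)+(n+1)n^{k-1}H$. Since $n^{k-1}\mathbf E H=\mathbf E J$, this has expectation $O(nQ)$. □

For $k\ge4$ and $s\ge n^{14}$, the first term of $Q$ dominates. For every $k\ge2$ we have $\lceil k/2\rceil\le k-1$, which gives the following.

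**Corollary 5** *For every constant $k\ge2$, the exponent of $\mathcal C^k_?$ is at most $k-1$.*

**Proof:** Simulate each equivalence query with $O(\epsilon^{-1}\log(Q/\delta))$ fresh examples, and output $h$ if none of them is a counterexample. Abort if either query count exceeds $4/\delta$ times the bound on its expectation. By Markov's inequality, this has probability at most $\delta/2$. By a union bound, a hypothesis of error more than $\epsilon$ is accepted with probability at most $\delta/2$. For $\epsilon=\delta=1/10$ the cost is $O((n+\log Q)Q)$, which is at most $s^{k-1}\log(2s)\,\mathrm{poly}(n)$. □

## 5 Negative Results

We now show that the exponent cannot be lowered further. We also show that the saving in Section 4 is impossible when the teacher reports only the intersection.

**Theorem 6** *Suppose Assumption 1 holds. For every constant $k\ge1$ and every $\eta>0$, there are a constant $\gamma>0$ and a sequence of pairs $(n,s)$, with $s\to\infty$ and $n\le s^\eta$, such that the following holds. Every polynomial-time PAC-memb learner for $\mathcal C^k_\cap$ or for $\mathcal C^{k+1}_?$ has cost at least $\gamma s^k$ on all but finitely many of these pairs.*

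We first construct a pseudorandom array with $m^k$ entries. We then store it in $k$ formulas with $O(m)$ terms each.

### 5.1 A Pseudorandom Array

Fix an integer $c>\max(k,2,k/\eta)$, and put $m=\ell^c$. Compose the generator of Assumption 1 with itself a constant number of times, until it has at least $\ell^{c+1}$ output bits. The result is pseudorandom by a hybrid argument, and each output bit depends on a constant number $d$ of seed bits.

There are only $2^{2^d}$ predicates on $d$ bits. For large $\ell$ we can therefore keep $m$ outputs that use the same predicate $P$. This gives a pseudorandom generator $G:\{0,1\}^\ell\to\{0,1\}^m$ of the form
$$G(\xi)_w=P\bigl(\xi_{\Gamma_1(w)},\dots,\xi_{\Gamma_d(w)}\bigr)\qquad(w\in[m]),$$
where $\Gamma_r:[m]\to[\ell]$. For large $\ell$, the tuples $(\Gamma_1(w),\dots,\Gamma_d(w))$ are distinct. Otherwise two output bits would always be equal, and a circuit could detect this.

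Now let the seed $\xi$ be an array of bits indexed by $[\ell]^k$. In stage $j$, for $j=1,\dots,k$, apply $G$ to every line of the array in direction $j$. This extends that side from length $\ell$ to length $m$. Call the final array $Y_\xi$; it is indexed by $[m]^k$. For $u\in[m]^k$ and $\lambda\in[d]^k$, define the *address*
$$A_\lambda(u)=\bigl(\Gamma_{\lambda_1}(u_1),\dots,\Gamma_{\lambda_k}(u_k)\bigr)\in[\ell]^k .$$

**Lemma 7**

1. *For uniform $\xi$, polynomial-size circuits distinguish $Y_\xi$ from a uniform array with only negligible advantage.*
2. *There is a predicate $P^*$ on $d^k$ bits, independent of $\xi$ and $u$, such that*
$$Y_\xi[u]=P^*\Bigl(\bigl(\xi[A_\lambda(u)]\bigr)_{\lambda\in[d]^k}\Bigr).$$

**Proof of Part 1:** For $0\le j\le k$, let hybrid $j$ start from a uniform array indexed by $[m]^j\times[\ell]^{k-j}$ and perform stages $j+1,\dots,k$. Hybrid 0 is $Y_\xi$, and hybrid $k$ is uniform.

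Hybrids $j-1$ and $j$ apply the same polynomial-size circuit to $m^{j-1}\ell^{k-j}$ independent lines. In the first, these lines are outputs of $G$. In the second, they are uniform. Replacing them one at a time takes polynomially many steps, each with negligible advantage.

**Proof of Part 2:** After stage $j$, the entry at $(u_1,\dots,u_j,A_{j+1},\dots,A_k)$ is a fixed function of the $d^j$ bits
$$\xi\bigl[\Gamma_{\lambda_1}(u_1),\dots,\Gamma_{\lambda_j}(u_j),A_{j+1},\dots,A_k\bigr].$$
This follows by induction, since the function for stage $j$ is $P$ applied to $d$ copies of the function for stage $j-1$. Take $j=k$. □

### 5.2 Storing the Array in $k$ Monotone Formulas

We use two kinds of variables, each standing for a statement about an index $u\in[m]^k$.

- For $j\in[k]$, $r\in[d]$ and $v\in[\ell]$, the variable $a_{j,r,v}$ stands for $\Gamma_r(u_j)=v$.
- For $\lambda\in[d]^k$ and $A\in[\ell]^k$, the variable $z_{\lambda,A}$ stands for $A_\lambda(u)\ne A$.

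Thus $n=kd\ell+d^k\ell^k$.

Two addresses differ exactly when they differ in some coordinate. So each true statement above follows from the value of a single $u_j$. This is what allows $k$ formulas, one for each coordinate, to force all the true statements. For $j\in[k]$ and $w\in[m]$, define the term
$$t_{j,w}=\{a_{j,r,\Gamma_r(w)}:r\in[d]\}\;\cup\;\{z_{\lambda,A}:A_j\ne\Gamma_{\lambda_j}(w)\}.$$
Let
$$C_j=\bigvee_{w\in[m]}t_{j,w},\qquad p(u)=t_{1,u_1}\cup\dots\cup t_{k,u_k}.$$
The point $p(u)$ consists exactly of the variables whose statements are true of $u$. Its $a$-variables determine $u$, so the $m^k$ points $p(u)$ are distinct.

Next, let $E$ be the monotone DNF formula that detects contradictory statements. Its terms are
$$\{a_{j,r,v},\,a_{j,r,v'}\}\quad(v\ne v')\qquad\text{and}\qquad\{z_{\lambda,A},\,a_{1,\lambda_1,A_1},\dots,a_{k,\lambda_k,A_k}\},$$
over all values of the indices. It has $O(\ell^2+\ell^k)$ terms, which is at most $m$ for large $\ell$.

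The seed enters through one more formula $S_\xi$, built as in [DV21]. For each $\sigma\in\{0,1\}^{[d]^k}$ with $P^*(\sigma)=1$, it has the term
$$\{z_{\lambda,A}:\xi[A]\ne\sigma_\lambda\}.$$

Finally, define
$$f_1=E\vee(S_\xi\wedge C_1),\qquad f_j=E\vee C_j\quad(2\le j\le k).$$
After $S_\xi\wedge C_1$ is multiplied out, each $f_j$ is a monotone DNF formula with at most
$$s=(2^{d^k}+1)\,m$$
terms. Since $c>k/\eta$, we have $n\le s^\eta$ for large $\ell$.

**Lemma 8** *The intersection $I=f_1\wedge\dots\wedge f_k$ satisfies $I(p(u))=Y_\xi[u]$ for every $u\in[m]^k$. At every other point $y$, it satisfies $I(y)=E(y)$.*

**Proof:** By distributivity,
$$I=E\vee(S_\xi\wedge C_1\wedge\dots\wedge C_k).$$

We first show that $E(p(u))=0$. For each pair $(j,r)$, the point $p(u)$ contains exactly one variable $a_{j,r,v}$, so it contains no term of the first kind. If it contains all of $a_{1,\lambda_1,A_1},\dots,a_{k,\lambda_k,A_k}$, then $A=A_\lambda(u)$ and $z_{\lambda,A}\notin p(u)$. So it contains no term of the second kind.

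Every proper superset of $p(u)$ satisfies $E$. An added $a$-variable completes a term of the first kind. An added $z$-variable must be $z_{\lambda,A_\lambda(u)}$ for some $\lambda$, and it completes a term of the second kind.

A point satisfying all the $C_j$ contains some $p(u)$. So it either equals $p(u)$ or satisfies $E$. This proves the second claim.

At $p(u)$, all the $C_j$ hold and $E$ fails, so $I(p(u))=S_\xi(p(u))$. The only $z$-variables missing from $p(u)$ are the $z_{\lambda,A_\lambda(u)}$. Hence $p(u)$ contains the term for $\sigma$ exactly when $\xi[A_\lambda(u)]=\sigma_\lambda$ for every $\lambda$. By Part 2 of Lemma 7, $S_\xi(p(u))=Y_\xi[u]$. □

### 5.3 The Lower Bound and Its Consequences

**Proof of Theorem 6:** Use the pairs $(n,s)$ just defined, one for each large $\ell$. Suppose that a polynomial-time learner for $\mathcal C^k_\cap$ has cost at most $m^k/10$ for infinitely many $\ell$. We build a distinguisher whose input is an array $Y$ indexed by $[m]^k$.

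Run the learner with $\epsilon=\delta=1/10$. To supply a random example, choose $u$ uniformly and return $(p(u),Y[u])$. Answer a membership query at $p(u)$ with $Y[u]$, and a query at any other point $y$ with $E(y)$. When the learner outputs $h$, choose a fresh uniform index $u^*$, and accept if $h(p(u^*))=Y[u^*]$. Reject if the learner uses more than $m^k/10$ examples and queries, or if it or its hypothesis exceeds its time bound.

With the maps $\Gamma_r$ built in, this is a randomized circuit of size polynomial in $\ell$.

Suppose $Y=Y_\xi$. By Lemma 8, the learner sees a target in $\mathcal C^k_\cap$ under the uniform distribution on the points $p(u)$. The distinguisher accepts with probability at least $0.9\cdot0.9=0.81$.

Suppose $Y$ is uniform. Each example or query reveals at most one entry of $Y$. With probability at least $0.9$, the entry at $u^*$ has not been revealed, and it is then a fair bit independent of $h$. The distinguisher accepts with probability at most $0.1+0.9/2=0.55$.

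The advantage is at least $0.26$ for infinitely many $\ell$, and the random choices can be fixed so as to preserve it. This contradicts Part 1 of Lemma 7. So for all large $\ell$ the cost exceeds $m^k/10=\gamma s^k$, where $\gamma=(2^{d^k}+1)^{-k}/10$.

For $\mathcal C^{k+1}_?$, add the constant formula $f_{k+1}=1$. The agreement is then "+" where $I=1$ and "?" elsewhere. After renaming labels, a learner for the agreement is a learner for the intersection with the same cost. □

**Proof of Theorem 1:** Angluin's algorithm, applied to the at most $s^k$ terms of $I$, shows that $\mathcal C^k_\cap$ has exponent at most $k$. Corollary 5 gives the upper bound for $\mathcal C^k_?$.

Suppose a polynomial-time learner for $\mathcal C^k_\cap$ has cost $O(s^\alpha n^b)$, with $\alpha<k$ and $b\ge1$. Taking $\eta<(k-\alpha)/b$ contradicts Theorem 6. The same argument, with $k-1$ in place of $k$, applies to $\mathcal C^k_?$. □

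It follows that the restriction to constantly many monotone formulas in [FGMP96, Corollary 13] cannot be relaxed.

**Corollary 9** *Under Assumption 1, for every function $k(s)\to\infty$, agreements of at most $k(s)$ monotone DNF formulas are not PAC-memb learnable in polynomial time. In particular, $\mathcal C_?$ is not.*

**Proof:** On agreements of any constant number $k$ of formulas, such a learner would have cost $O((ns)^b)$ for large $s$, with $b$ independent of $k$. Apply Theorem 6 with $\eta=1$ to agreements of $k>2b+1$ formulas. □

The construction also applies to other ways of combining the formulas, and to Horn sentences.

**Corollary 10** *Suppose Assumption 1 holds, and let $k\ge2$ be constant.*

1. *Let $g$ be a nonconstant monotone function of $k$ bits whose largest minimal point has size $w$. The class of functions $g(f_1,\dots,f_k)$, with each $f_j$ a monotone DNF formula of at most $s$ terms, has exponent exactly $w$.*
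2. *Agreements of $k$ Horn sentences, each with at most $s$ clauses, have exponent at least $k-1$.*

**Proof:** For Part 1, multiplying out gives a monotone DNF formula with at most $2^ks^w$ terms, so the exponent is at most $w$. Conversely, set the formulas outside a largest minimal point of $g$ to 0. What remains is an arbitrary intersection of $w$ formulas, and Theorem 6 applies.

For Part 2, the negation of a monotone DNF formula with $s$ terms is a Horn sentence with $s$ clauses. Negating all the formulas of an agreement only exchanges "+" and "−". □

## 6 Conclusions

Assuming local pseudorandom generators with polynomial stretch, we have determined the power of $s$ in the number of examples and queries that an efficient learner needs for a constant number of monotone DNF formulas. Multiplying out gives the best exponent for their intersection. When the teacher also distinguishes "−" from "?", the exponent drops by exactly one. Table 1 summarizes the results.

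| Target | Exponent from multiplying out | Exponent for polynomial-time learners |
|---|---|---|
| Intersection of $k$ formulas | $k$ | $k$ (Theorem 1) |
| Agreement of $k\ge2$ formulas | $k$ | $k-1$ (Theorem 1) |
| Monotone rule with largest minimal point of size $w$ | $w$ | $w$ (Corollary 10) |
| Agreement of $\omega(1)$ formulas | unbounded | not learnable (Corollary 9) |

*Table 1: The cost of learning combinations of monotone DNF formulas. The lower bounds use Assumption 1. The upper bounds are unconditional.*

We leave the following questions open.

- Our algorithm reduces the number of queries, but it solves semidefinite programs with at least $s^k$ variables. Can agreements be learned in *time* $s^{k-1}\mathrm{poly}(n)$?
- The algorithm improves on multiplying out only when $s$ exceeds a fixed power of $n$. Can the second term of $Q$ be reduced enough to give an improvement when $s=n$?
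- Does Theorem 6 follow from a more general assumption, such as the existence of one-way functions?
- Suppose a teacher says "+" on at least $b$ votes and "−" on fewer than $a$ votes. We have treated $a=1$, $b=k$. What is the exponent for the other thresholds $a<b$?
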